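\documentclass[twoside,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\pest}{\tilde{\mathfrak{p}}}
\newcommand{\mest}{\tilde{\mathfrak{m}}}
\newcommand{\kest}{\tilde{\mathfrak{k}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Coverage probabilities and distinct counts from sketched data:\\ a proof by a finite P\'olya urn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coverage probabilities measure how much of a population consists of symbols that a sample contains a given number of times. Favaro and Sesia found their posterior means, and those of the numbers of distinct symbols, when only a hashed sketch of the sample is kept and the prior is a Dirichlet process or a Pitman-Yor process. We give a short and elementary proof of these formulas, for both priors and all parameter values. Once a common denominator is cleared, the probabilities involved are polynomials in the two parameters of the prior. It is therefore enough to compute them at negative integer values of the discount parameter, where the model is an ordinary P\'olya urn and the answer can be read off by counting. The only property of the prior that enters the proof is its predictive distribution.
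\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Bayesian nonparametrics; coverage probability; distinct counts; Pitman-Yor process prior; P\'olya urn; polynomial identity; sketch.}

\section{Introduction}

\subsection{Coverage probabilities and data sketching}

The coverage probability of order $r\geq0$ of a sample is the total probability of the symbols that appear in it exactly $r$ times; for $r=0$ it is called the missing mass. Its estimation goes back to \citet{Goo53}, and \citet{Fav12} treated it from a Bayesian nonparametric (BNP) point of view. Both works assume that the frequency of every observed symbol is known. Large data sets, however, are often stored as a sketch: a hash function sends each symbol to one of $J$ buckets, and only the number of data points in each bucket is recorded \citep{Cor05}.

\citet{FS22} computed the posterior means, given such a sketch, of the coverage probabilities, of the number of distinct symbols, and of the number of symbols with each frequency. Their main result, Theorem 1 in that paper, concerns the Dirichlet process (DP) prior \citep{Fer73}. Their Theorem 2 extends it to the Pitman-Yor process (PYP) prior \citep{PY97}.

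\subsection{Existing derivations}

The proof of \citet{FS22} is of the kind used by \citet{Dol23} for a single bucket. It expands the law of the sample and of one further observation as a sum over set partitions, removes the block of that observation, and identifies what is left as the law of a sample from another PYP. The result is rewritten as a mixed moment of the random masses of the buckets. This moment is a Dirichlet integral under the DP, while under the PYP its value is taken from \citet{San06}.

A second route is due to \citet{Ber24}. For a class of Poisson-Kingman priors, they express the posterior law of the frequency of a further observation as a ratio of integrals involving derivatives of the Laplace transform of a completely random measure. They then specialize to the DP and the PYP, and deduce estimators of the distinct counts. For the DP alone there is also a quick argument, based on the fact that its normalized restriction to a bucket is again a DP \citep{Cai18}. As \citet{Dol23} explain, that argument does not carry over to the PYP.

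\subsection{Our contributions}

We prove both theorems of \citet{FS22} through one computation in a finite P\'olya urn. The proof has two steps. First, the probabilities of interest are, up to a known denominator, polynomials in the parameters $(\alpha,\theta)$ of the PYP. They are thus determined by their values at the points $(-a,am)$, with $a$ and $m$ positive integers. Second, at these points the data are draws from an urn that starts with $a$ balls for each of $m$ symbols. Merging the symbols of each bucket gives the law of the sketch, and keeping one symbol apart gives the coverage probabilities. No sum over partitions has to be evaluated, and we need no integrals, completely random measures or moment formulas for the prior.

The formulas are those of \citet{FS22}, and so is the short step from coverage probabilities to distinct counts. That the parameters $(-a,am)$ describe a symmetric model with $m$ symbols is classical \citep[Section 3.2]{Pit06}. Extending a polynomial identity from such values is a standard device as well, and it is familiar in the algebraic study of partition structures, for which we refer to \citet{BO00}, \citet{Ker05} and \citet{Pet09}. Our contribution is to apply this device to hashed data, which to our knowledge has not been done before.

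\subsection{Organization of the paper}

Section~\ref{sec:review} recalls the model and its sampling rule. Section~\ref{sec:main} states the two theorems and the two propositions from which they follow, and Section~\ref{sec:disc} comments on the scope of the method. Appendix~\ref{app:gfc} derives what we need about generalized factorial coefficients, and Appendix~\ref{app:proofs} contains the proofs.

\section{Review of the BNP model for sketched data}\label{sec:review}

\subsection{The model and its estimators}

Write $[n]=\{1,\ldots,n\}$ and $(x)_{(u)}=x(x+1)\cdots(x+u-1)$, with $(x)_{(0)}=1$. Fix $\alpha\in[0,1)$, $\theta>-\alpha$, and a non-atomic distribution $\nu$ on a space $\mathbb{S}$ of symbols. Let $P$ be a PYP with these parameters, the DP being the case $\alpha=0$, and let $X_1,X_2,\ldots$ be i.i.d.\ from $P$, given $P$. We use only the following description of this sequence \citep[Chapter 3]{Pit06}, which is due to \citet{Pit95}. The law of $X_1$ is $\nu$ and, if $X_1,\ldots,X_t$ contain $k$ distinct symbols $S^*_1,\ldots,S^*_k$ with frequencies $n_1,\ldots,n_k$, then
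\begin{equation}\label{eq:pred}
\Pr[X_{t+1}\in\cdot\mid X_1,\ldots,X_t]=\frac{\theta+k\alpha}{\theta+t}\,\nu(\cdot)+\sum_{i=1}^{k}\frac{n_i-\alpha}{\theta+t}\,\delta_{S^*_i}(\cdot).
\end{equation}

The hash function $h:\mathbb{S}\to[J]$ is independent of $P$ and of the data. It is strongly universal, meaning that $(h(x),h(y))$ is uniform on $[J]^2$ whenever $x\neq y$. For $n\geq1$, the sketch $\bC_n=(C_{1,n},\ldots,C_{J,n})$ is defined by $C_{j,n}=\#\{t\in[n]:h(X_t)=j\}$.

Let $\mathcal{S}_r$ be the set of symbols that occur exactly $r\geq0$ times in $X_1,\ldots,X_n$. For $r\geq1$ let $M_{r,n}$ be its size, so that $K_n=\sum_{r\geq1}M_{r,n}$ is the number of distinct symbols. Given a vector $\bc=(c_1,\ldots,c_J)$ of non-negative integers with sum $n$, the estimators to be computed are
\begin{gather*}
\pest_{r,n}=\E[P(\mathcal{S}_r)\mid\bC_n=\bc]=\Pr[X_{n+1}\in\mathcal{S}_r\mid\bC_n=\bc],\\
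\mest_{r,n}=\E[M_{r,n}\mid\bC_n=\bc],\qquad \kest_n=\E[K_n\mid\bC_n=\bc].
\end{gather*}

\subsection{Sampling properties of hashed data}

Under \eqref{eq:pred}, new symbols are taken in turn from an i.i.d.\ sequence $S^*_1,S^*_2,\ldots$ with law $\nu$, which is independent of the pattern of ties in the data. The buckets $h(S^*_1),h(S^*_2),\ldots$ are then independent of the ties too, and they are i.i.d.\ uniform on $[J]$. The last claim is immediate if, as in \citet{FS22}, one treats $h$ as fixed with $\nu(h^{-1}(j))=1/J$. It also follows directly from strong universality. Indeed, the buckets are exchangeable, uniform and pairwise independent, so the random probabilities in their de Finetti representation have mean $1/J$ and second moment $1/J^2$, and hence are constant.

By the \emph{history} of length $N$ we mean the partition of $[N]$ given by the ties among $X_1,\ldots,X_N$, together with the bucket of each block. By the above, the first bucket is uniform and, given the history of length $t\geq1$, the next observation
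\begin{equation}\label{eq:rule}
\begin{cases}
\text{repeats the $i$-th symbol} & \text{with probability }\ \dfrac{n_i-\alpha}{\theta+t},\\[3mm]
\text{is a new symbol in bucket $j$} & \text{with probability }\ \dfrac{\theta+k\alpha}{J(\theta+t)}.
\end{cases}
\end{equation}
There are finitely many histories of each length, and by \eqref{eq:rule} their probabilities are positive and continuous in $(\alpha,\theta)$. The three estimators depend only on the law of the history of length $n+1$, so they are well defined and continuous on the whole parameter set.

\section{BNP estimation from sketched data through a finite urn}\label{sec:main}

\subsection{The estimators under the DP prior}

Throughout, a summand containing $\binom{c_j}{r}$ with $r>c_j$ is zero, and $\psi$ denotes the digamma function.

\begin{theorem}[{\citealp[Theorem 1]{FS22}}]\label{thm:dp}
Let $\alpha=0$ and $\theta>0$. For every $r\geq0$,
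\begin{equation}\label{eq:p-dp}
\pest_{r,n}=\frac{(\theta/J)\,r!}{\theta+n}\sum_{j=1}^{J}\binom{c_j}{r}\frac{(\theta/J)_{(c_j-r)}}{(\theta/J)_{(c_j)}}.
\end{equation}
In addition, $\mest_{r,n}=(\theta+n)\,\pest_{r,n}/r$ for $r\geq1$, and
\begin{equation}\label{eq:k-dp}
\kest_n=\sum_{r\geq1}\mest_{r,n}=\frac{\theta}{J}\sum_{j=1}^{J}\sum_{l=0}^{c_j-1}\frac{1}{\theta/J+l}
=-\theta\,\psi\Big(1-\frac{\theta}{J}\Big)+\frac{\theta}{J}\sum_{j=1}^{J}\psi\Big(1-\frac{\theta}{J}-c_j\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thms}. When $\theta/J$ is an integer, the poles in the last expression of \eqref{eq:k-dp} cancel, and that expression is read as a limit.

\subsection{The estimators under the PYP prior}

The generalized factorial coefficients $\mathscr{C}(u,v;\alpha)$ \citep[Chapter 2]{Cha05} are defined, for any real $\alpha$, by the identity of polynomials in $y$
\begin{equation}\label{eq:gfc}
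(\alpha y)_{(u)}=\sum_{v=0}^{u}\mathscr{C}(u,v;\alpha)\,(y)_{(v)}.
\end{equation}
For $\alpha\neq0$ and any vector $\bc$ of $J$ non-negative integers, put
\begin{equation}\label{eq:G}
G_{\alpha,\theta}(\bc)=\sum_{\bi}\frac{(\theta/\alpha)_{(|\bi|)}}{J^{|\bi|}}\prod_{s=1}^{J}\mathscr{C}(c_s,i_s;\alpha),
\end{equation}
where the sum is over the integer vectors $\bi=(i_1,\ldots,i_J)$ with $0\leq i_s\leq c_s$, and $|\bi|=i_1+\cdots+i_J$. Appendix~\ref{app:gfc} checks that $G_{\alpha,\theta}(\bc)$ is a polynomial in $(\alpha,\theta)$, whose value at $\alpha=0$ is
\begin{equation}\label{eq:G0}
G_{0,\theta}(\bc)=\prod_{s=1}^{J}(\theta/J)_{(c_s)}.
\end{equation}
Let $\be_j$ be the $j$-th unit vector of $\mathbb{R}^J$.

\begin{theorem}[{\citealp[Theorem 2]{FS22}}]\label{thm:pyp}
Let $\alpha\in[0,1)$ and $\theta>-\alpha$. For every $r\geq0$,
\begin{equation}\label{eq:p-pyp}
\pest_{r,n}=\frac{(\theta/J)\,(1-\alpha)_{(r)}}{\theta+n}\sum_{j=1}^{J}\binom{c_j}{r}\frac{G_{\alpha,\theta+\alpha}(\bc-r\be_j)}{G_{\alpha,\theta}(\bc)}.
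\end{equation}
In addition,
\begin{equation}\label{eq:mk-pyp}
\mest_{r,n}=\frac{\theta+n}{r-\alpha}\,\pest_{r,n}\quad\text{for }r\geq1,\qquad\qquad
\kest_n=\frac{\theta+n}{\alpha}\,\pest_{0,n}-\frac{\theta}{\alpha}\quad\text{for }\alpha>0.
\end{equation}
\end{theorem}

This is also proved in Appendix~\ref{app:thms}. At $\theta=0$ the ratio $\theta/G_{\alpha,\theta}(\bc)$ in \eqref{eq:p-pyp} has a removable singularity, and it is read as a limit.

\subsection{Reduction to a P\'olya urn}

For positive integers $a$ and $m$, the \emph{$(a,m)$-urn} initially holds $a$ balls marked with each of the symbols $1,\ldots,m$. At every step a ball is drawn uniformly and put back together with one more ball with the same symbol. Independently of the draws, the symbols are given i.i.d.\ uniform buckets $h(1),\ldots,h(m)$. The symbols drawn, again denoted by $X_1,X_2,\ldots$, have a history and a sketch as before. We write $\Pr_{a,m}$ for probabilities in this model.

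\begin{proposition}\label{prop:transfer}
Let $A$ be a set of histories of length $N\geq1$, and let $Q$ be a polynomial in two variables. If $(am)_{(N)}\Pr_{a,m}[A]=Q(-a,am)$ for all positive integers $a$ and $m$, then $(\theta)_{(N)}\Pr[A]=Q(\alpha,\theta)$ under the PYP prior, for all $\alpha\in[0,1)$ and $\theta>-\alpha$.
\end{proposition}

Appendix~\ref{app:transfer} gives the proof. Thanks to Proposition~\ref{prop:transfer}, the following two identities need only be checked in the urn.

\begin{proposition}\label{prop:joint}
Let $\alpha\in[0,1)$, $\theta>-\alpha$, $j\in[J]$ and $0\leq r\leq c_j$. With $\binom{n}{\bc}=n!/(c_1!\cdots c_J!)$,
\begin{equation}\label{eq:den}
(\theta)_{(n)}\Pr[\bC_n=\bc]=\binom{n}{\bc}G_{\alpha,\theta}(\bc)
\end{equation}
and
\begin{multline}\label{eq:num}
(\theta)_{(n+1)}\Pr[\bC_n=\bc,\ h(X_{n+1})=j,\ X_{n+1}\in\mathcal{S}_r]\\
=\frac{\theta}{J}\,(1-\alpha)_{(r)}\binom{n}{\bc}\binom{c_j}{r}G_{\alpha,\theta+\alpha}(\bc-r\be_j).
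\end{multline}
\end{proposition}

The check is carried out in Appendix~\ref{app:joint}. Identity \eqref{eq:den} is the formula that \citet{FS22} take from \citet{San06}, and here it is proved along the way. The estimator \eqref{eq:p-pyp} results from dividing \eqref{eq:num} by \eqref{eq:den} and summing over the buckets.

\section{Discussion}\label{sec:disc}

The urn gives a meaning to each part of \eqref{eq:p-pyp}. The $J$-fold sum $G_{\alpha,\theta}(\bc)$ is the usual P\'olya weight, a product of rising factorials, averaged over the hash function. The factor $\theta(1-\alpha)_{(r)}=m\,(a)_{(r+1)}$ accounts for choosing one symbol and drawing it $r+1$ times. The shift from $\theta$ to $\theta+\alpha$ records that $m-1$ symbols remain.

The method relies on the special form of \eqref{eq:pred}, which is rational in the parameters and reduces to a finite urn at sufficiently many of their values. It therefore does not replace the analysis of \citet{Ber24} for other Poisson-Kingman priors.

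\appendix

\section{Generalized factorial coefficients}\label{app:gfc}

Let $f_v(x)=x(x+\alpha)\cdots(x+(v-1)\alpha)$, with $f_0=1$, and let $d_{u,v}=\alpha^{-v}\mathscr{C}(u,v;\alpha)$. Equation \eqref{eq:gfc} with $y=x/\alpha$, and Equation \eqref{eq:G}, become
\[
(x)_{(u)}=\sum_{v=0}^{u}d_{u,v}\,f_v(x),\qquad\qquad
G_{\alpha,\theta}(\bc)=\sum_{\bi}\frac{f_{|\bi|}(\theta)}{J^{|\bi|}}\prod_{s=1}^{J}d_{c_s,i_s}.
\]
Each $f_v$ is monic of degree $v$ in $x$, with coefficients that are polynomials in $\alpha$. Hence each $d_{u,v}$ is a polynomial in $\alpha$, and $G_{\alpha,\theta}(\bc)$ is a polynomial in $(\alpha,\theta)$. At $\alpha=0$ we have $f_v(x)=x^v$, so the second sum factors as $\prod_s\sum_{v}d_{c_s,v}(\theta/J)^v$. By the first identity, this is \eqref{eq:G0}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Suppose that $t$ draws from the urn have shown $k$ symbols, with frequencies $n_1,\ldots,n_k$. Of the $am+t$ balls now present, $n_i+a$ carry the $i$-th of these symbols and $am-ka$ carry a symbol not yet seen. The bucket of a new symbol is uniform and independent of the past. So the history of the urn follows \eqref{eq:rule} with $(\alpha,\theta)=(-a,am)$.

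Multiply the probabilities in \eqref{eq:rule} along a history of length $N$. Apart from powers of $J$, the denominator is always $(\theta+1)\cdots(\theta+N-1)$, and the numerator is a polynomial in $(\alpha,\theta)$ determined by the history. (In the urn, a history with more than $m$ symbols correctly receives the factor $\theta+m\alpha=0$.) As $A$ is finite, there is thus a single polynomial $Q_A(\alpha,\theta)$ that equals $(\theta)_{(N)}$ times the probability of $A$, under every PYP prior and in every urn.

For each positive integer $a$, the polynomial $Q_A-Q$ has infinitely many zeros on the line $\alpha=-a$, so it vanishes on that line. A polynomial that vanishes on infinitely many parallel lines is zero. \qed

\subsection{Proof of Proposition \ref{prop:joint}}\label{app:joint}

The right-hand sides of \eqref{eq:den} and \eqref{eq:num} are polynomials in $(\alpha,\theta)$. By Proposition~\ref{prop:transfer}, we may work in the $(a,m)$-urn, with $\alpha=-a$ and $\theta=am$. If the symbols are divided into groups, and group $g$ starts with $b_g$ balls, then each draw from a group adds one ball to it. Hence a prescribed sequence of $N$ groups, in which $g$ occurs $u_g$ times, is drawn with probability
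\begin{equation}\label{eq:polya}
\frac{1}{(\theta)_{(N)}}\prod_g (b_g)_{(u_g)}.
\end{equation}

\emph{Averaging over the hash function.} Let $L_s$ be the number of the $m$ symbols that lie in bucket $s$. Then
\[
\E\prod_{s=1}^{J}(-L_s)_{(i_s)}=\frac{(-m)_{(|\bi|)}}{J^{|\bi|}}.
\]
Indeed, up to the sign $(-1)^{|\bi|}$, the product counts the lists of $|\bi|$ distinct symbols whose first $i_1$ entries lie in bucket $1$, whose next $i_2$ entries lie in bucket $2$, and so on. There are $m(m-1)\cdots(m-|\bi|+1)$ lists of distinct symbols, and each qualifies with probability $J^{-|\bi|}$. Expanding each $(aL_s)_{(c_s)}$ by \eqref{eq:gfc} with $y=-L_s$, and using $-m=\theta/\alpha$, we obtain
\begin{equation}\label{eq:average}
\E\prod_{s=1}^{J}(aL_s)_{(c_s)}=G_{-a,\,am}(\bc).
\end{equation}
This holds for every $m\geq0$ and every vector $\bc$ of non-negative integers.

\emph{Proof of \eqref{eq:den}.} Condition on $h$ and group the symbols by bucket, so that $b_s=aL_s$. Exactly $\binom{n}{\bc}$ sequences of groups give $\bC_n=\bc$. By \eqref{eq:polya}, each has probability $\prod_s(aL_s)_{(c_s)}/(\theta)_{(n)}$, and \eqref{eq:average} gives \eqref{eq:den}.

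\emph{Proof of \eqref{eq:num}.} By symmetry among the symbols, we may add the requirement $X_{n+1}=m$ to the event and multiply its probability by $m$. We then need $h(m)=j$, which has probability $1/J$ and is independent of the other buckets. Condition on such an $h$. Put the symbol $m$ in a group of its own, and group the other $m-1$ symbols by bucket, with $L'_s$ of them in bucket $s$. A sequence of groups that realizes the event is specified by the buckets of the first $n$ draws, and by the $r$ draws in bucket $j$ that show the symbol $m$. There are $\binom{n}{\bc}\binom{c_j}{r}$ choices, so by \eqref{eq:polya} the left-hand side of \eqref{eq:num} is
\[
\frac{m}{J}\binom{n}{\bc}\binom{c_j}{r}\,(a)_{(r+1)}\;\E\Big[(aL'_j)_{(c_j-r)}\prod_{s\neq j}(aL'_s)_{(c_s)}\Big].
\]
By \eqref{eq:average} with $m-1$ symbols, the expectation is $G_{-a,\,am-a}(\bc-r\be_j)=G_{\alpha,\theta+\alpha}(\bc-r\be_j)$. Finally, $m\,(a)_{(r+1)}=\theta\,(1-\alpha)_{(r)}$. \qed

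\subsection{Proof of Theorems \ref{thm:dp} and \ref{thm:pyp}}\label{app:thms}

For $\theta\neq0$, both sides of \eqref{eq:den} are non-zero. Divide \eqref{eq:num} by \eqref{eq:den} and sum over $j$, noting that the event in \eqref{eq:num} is empty if $r>c_j$. This gives \eqref{eq:p-pyp}. The case $\theta=0$ follows by continuity, since \eqref{eq:den} shows that $G_{\alpha,\theta}(\bc)/\theta$ has a positive limit there. Next, by \eqref{eq:rule}, the probability of $X_{n+1}\in\mathcal{S}_r$ given the history of length $n$ is
\[
\frac{(r-\alpha)M_{r,n}}{\theta+n}\quad\text{if }r\geq1,\qquad\qquad\frac{\theta+\alpha K_n}{\theta+n}\quad\text{if }r=0.
\]
The sketch is a function of that history, so taking expectations given $\bC_n=\bc$ yields \eqref{eq:mk-pyp}. This proves Theorem~\ref{thm:pyp}.

Setting $\alpha=0$ and using \eqref{eq:G0} gives \eqref{eq:p-dp} and the formula for $\mest_{r,n}$ in Theorem~\ref{thm:dp}. The first equality in \eqref{eq:k-dp} holds because $K_n=\sum_{r\geq1}M_{r,n}$. For the second, fix $\theta>0$ and let $\alpha\downarrow0$ in Theorem~\ref{thm:pyp}. As $G_{\alpha,\theta}(\bc)$ is a polynomial,
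\[
\kest_n=\frac{\theta}{G_{\alpha,\theta}(\bc)}\cdot\frac{G_{\alpha,\theta+\alpha}(\bc)-G_{\alpha,\theta}(\bc)}{\alpha}
\;\longrightarrow\;\theta\,\frac{\partial}{\partial\theta}\log G_{0,\theta}(\bc)=\frac{\theta}{J}\sum_{j=1}^{J}\sum_{l=0}^{c_j-1}\frac{1}{\theta/J+l},
\]
and by continuity the limit is the value of $\kest_n$ at $\alpha=0$. For the third equality, the relation $\psi(x+1)=\psi(x)+1/x$ gives $1/(\theta/J+l)=\psi(-\theta/J-l)-\psi(1-\theta/J-l)$, and the sum over $l$ telescopes. \qed

\begin{thebibliography}{99}

\bibitem[Beraha et al.(2024)]{Ber24}
\textsc{Beraha, M., Favaro, S., and Sesia, M.} (2024). Random measure priors in Bayesian recovery from sketches. \textit{Journal of Machine Learning Research} \textbf{25}(249), 1--53.

\bibitem[Borodin and Olshanski(2000)]{BO00}
\textsc{Borodin, A. and Olshanski, G.} (2000). Harmonic functions on multiplicative graphs and interpolation polynomials. \textit{Electronic Journal of Combinatorics} \textbf{7}, R28.

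\bibitem[Cai et al.(2018)]{Cai18}
\textsc{Cai, D., Mitzenmacher, M., and Adams, R.P.} (2018). A Bayesian nonparametric view on count-min sketch. \textit{Advances in Neural Information Processing Systems} \textbf{31}.

\bibitem[Charalambides(2005)]{Cha05}
\textsc{Charalambides, C.} (2005). \textit{Combinatorial methods in discrete distributions}. Wiley.

\bibitem[Cormode and Muthukrishnan(2005)]{Cor05}
\textsc{Cormode, G. and Muthukrishnan, S.} (2005). An improved data stream summary: the count-min sketch and its applications. \textit{Journal of Algorithms} \textbf{55}, 58--75.

\bibitem[Dolera et al.(2023)]{Dol23}
\textsc{Dolera, E., Favaro, S., and Peluchetti, S.} (2023). Learning-augmented count-min sketches via Bayesian nonparametrics. \textit{Journal of Machine Learning Research} \textbf{24}(12), 1--60.

\bibitem[Favaro et al.(2012)]{Fav12}
\textsc{Favaro, S., Lijoi, A., and Pr\"unster, I.} (2012). A new estimator of the discovery probability. \textit{Biometrics} \textbf{68}, 1188--1196.

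\bibitem[Favaro and Sesia(2022)]{FS22}
\textsc{Favaro, S. and Sesia, M.} (2022). Bayesian nonparametric estimation of coverage probabilities and distinct counts from sketched data. \textit{Preprint arXiv:2209.02135}.

\bibitem[Ferguson(1973)]{Fer73}
\textsc{Ferguson, T.S.} (1973). A Bayesian analysis of some nonparametric problems. \textit{Annals of Statistics} \textbf{1}, 209--230.

\bibitem[Good(1953)]{Goo53}
\textsc{Good, I.J.} (1953). The population frequencies of species and the estimation of population parameters. \textit{Biometrika} \textbf{40}, 237--264.

\bibitem[Kerov(2005)]{Ker05}
\textsc{Kerov, S.V.} (2005). Coherent random allocations, and the Ewens-Pitman formula. \textit{Zapiski Nauchnykh Seminarov POMI} \textbf{325}, 127--145.

\bibitem[Petrov(2009)]{Pet09}
\textsc{Petrov, L.} (2009). A two-parameter family of infinite-dimensional diffusions in the Kingman simplex. \textit{Functional Analysis and Its Applications} \textbf{43}, 279--296.

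\bibitem[Pitman(1995)]{Pit95}
\textsc{Pitman, J.} (1995). Exchangeable and partially exchangeable random partitions. \textit{Probability Theory and Related Fields} \textbf{102}, 145--158.

\bibitem[Pitman(2006)]{Pit06}
\textsc{Pitman, J.} (2006). \textit{Combinatorial stochastic processes}. Lecture Notes in Mathematics \textbf{1875}, Springer.

\bibitem[Pitman and Yor(1997)]{PY97}
\textsc{Pitman, J. and Yor, M.} (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \textit{Annals of Probability} \textbf{25}, 855--900.

\bibitem[Sangalli(2006)]{San06}
\textsc{Sangalli, L.M.} (2006). Some developments of the normalized random measures with independent increments. \textit{Sankhy\=a} \textbf{68}, 461--487.

\end{thebibliography}
\end{document}
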